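# On the Inertia of Random Quadratic Forms

Claude

*Autonomous unpublished manuscript*

### Logarithmic eigenvalue rigidity under four moments, and the Nyström extension

**Abstract.** Consider a self-adjoint polynomial in arbitrary deterministic matrices and in independent Wigner or non-Hermitian random matrices. The random entries are independent and centered, with unit variance and bounded fourth moments. We prove that, with high probability, the eigenvalue counting function stays within $O(\log n)$ of its free-probability prediction on the whole real line. The constant depends only on the moment bound and on the number and degrees of the monomials. No density, norm bound or spectral regularity is assumed. In general, neither the logarithm nor the number of moments can be lowered. We deduce that sign and Gaussian Nyström sketches of any kernel have the same error spectrum up to $O(\log n)$ indices.

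## Outline

1. **Introduction: Counting the Eigenvalues of an Error**
   - From Nyström residuals to inertia
   - Random matrices and their free models
   - The main result
2. **Elimination and Adaptive Index Selection**
   - Phases and regularization
   - Eliminating one index, and then all of them
   - Comparison to known results
3. **Consequences for Kernel Approximation**
   - The choice of sketch
   - The choice of landmarks

## 1. Introduction: Counting the Eigenvalues of an Error

### 1.1 What does a Nyström approximation leave behind?

Let $G$ be a symmetric positive semi-definite (SPSD) kernel and $I$ a multi-index of $k$ landmarks. The Nyström error is the Schur complement $S_I$ of $G_I$ in $G$. Belabbas and Wolfe [1] bound its expected trace under determinantal sampling, by writing its entries as ratios of determinants.

We ask for the whole spectrum of $S_I$. Let $n_+$ count positive eigenvalues and let $P_{\bar I}$ project onto the unselected coordinates. Block elimination gives, for $y>0$,

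$$\#\{j:\lambda_j(S_I)>y\}=n_+(G-yP_{\bar I})-n_+(G_I).\tag{1}$$

If $G_I$ is singular, $S_I$ is formed with the pseudoinverse and (1) still holds.

For random data or a random sketch, (1) asks for the inertia of a polynomial in random and deterministic matrices. Two features put this outside the usual local laws:

- The deterministic matrices can have arbitrary gaps, clusters and condition numbers.
- The random entries can be discrete.

### 1.2 Random matrices and their free models
*The setting*

Call a random matrix **standard** if it is Hermitian with independent entries on and above the diagonal (a *Wigner* matrix), or if all its entries are independent, and in either case:

- each entry is centered, with independent real and imaginary parts (real entries are allowed);
- each entry satisfies $\mathbb E|x|^4\le\kappa$;
- each entry has variance one, except possibly on the diagonal of a Wigner matrix.

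The entries need not be identically distributed. The matrix is **sub-Gaussian** if also $\mathbb E e^{|x|^2/\kappa}\le2$ for each entry.

The **free model**, written in bold, replaces the independent entries by freely independent variables of variance one in a tracial von Neumann algebra $(\mathcal A,\tau)$. They are semicircular on the diagonal of a Wigner matrix and circular elsewhere. Deterministic matrices are unchanged. In this model, eigenvalues are counted by applying $\mathbf{Tr}=\operatorname{Tr}\otimes\tau$ to spectral projections.

### 1.3 Rigidity without spectral assumptions
*The main result*

**Theorem 1 (Rigidity).** Let $P=P_0+P_0^*$, where $P_0$ is a noncommutative polynomial with at most $D$ monomials, each of degree at most $D$. Evaluate it on independent standard $n\times n$ matrices, their adjoints, and arbitrary deterministic $n\times n$ matrices, with $n\ge2$. Let $N(E)$ count the eigenvalues in $(-\infty,E]$, and let $\mathbf N(E)$ be the same count in the free model.

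There are $c,C>0$, depending only on $D$ and $\kappa$, such that for all $t\ge C\log n$,

$$\mathbb P\Big(\sup_{E\in\mathbb R}|N(E)-\mathbf N(E)|>t\Big)\le
\begin{cases}e^{-ct}&\text{in general},\\ e^{-ct^2/\log n}&\text{in the sub-Gaussian case}.\end{cases}\tag{2}$$

Thus the spectral distribution is within Kolmogorov distance $O(n^{-1}\log n)$ of the free one. Every interval predicted to hold many more than $\log n$ eigenvalues holds asymptotically that number. Rectangular matrices are included by multiplying by coordinate projections.

The theorem reduces to a linear statement. For self-adjoint $H$, let $\nu(H)$ be the number of negative eigenvalues plus half the nullity.

**Theorem 2 (Inertia of a pencil).** Let $W$ be an $n\times n$ standard Wigner matrix, $n\ge2$. Let $K$ and $A$ be any Hermitian matrices of orders $d$ and $dn$. Then

$$|\nu(A+K\otimes W)-\nu(A+K\otimes\mathbf W)|$$

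obeys the tail bounds (2) for $t\ge C\log n$, with constants depending only on $d$ and $\kappa$.

The proof is a pivoted elimination. We select an index, reveal its column of $W$, and take a Schur complement, always representing the unrevealed block by its free model. With $m$ indices left, a well-chosen pivot moves a regularized prediction by an amount of variance $O(1/m)$. Summing over $m$ produces the logarithm.

## 2. Elimination and Adaptive Index Selection

**Notation.** We work on $\mathbb C^d\otimes\mathbb C^m$ and identify a $d\times d$ matrix $Z$ with $Z\otimes I$. The $d\times d$ diagonal blocks of $B$ are $B_{vv}$, and $\operatorname{Tr}_2B=\sum_vB_{vv}$. The $d\times d$ matrix units are $E_{ij}$. An unmarked norm is the operator norm. Constants, including those in $O(\cdot)$, depend only on $d$ and $\kappa$. We often use

$$\|\operatorname{Tr}_2(BB')\|\le C\|B\|_F\|B'\|_F,\qquad \|\operatorname{Tr}_2B\|\le\sqrt m\,\|B\|_F.$$

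### 2.1 The phase of a dissipative matrix
*A continuous substitute for inertia*

Call $M$ **dissipative** if $\operatorname{Im}M=(M-M^*)/2i\prec0$. Its **phase** is $\theta(M)=\sum_j\arg\lambda_j(M)$, with arguments in $(-\pi,0)$. This is a continuous branch of $\operatorname{Im}\log\det$ on the convex set of dissipative matrices.

**Lemma 3 (Phase).** Let $M,M'$ be dissipative.

1. $\theta(T^*MT)=\theta(M)$ for invertible $T$.
2. A principal block of $M$ and its Schur complement are dissipative, and their phases sum to $\theta(M)$.
3. $|\theta(M)-\theta(M')|\le\pi\operatorname{rank}(M-M')$.
4. If $\operatorname{Im}M\preceq-Y$ and $R=M^{-1}$, then $RYR^*\preceq\operatorname{Im}R$ and $R^*YR\preceq\operatorname{Im}R$.

*Proof.* For (1), the determinant is multiplied by a positive number, and the invertible matrices are connected. Part (4) follows from $\operatorname{Im}R=-R(\operatorname{Im}M)R^*=-R^*(\operatorname{Im}M)R$.

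For (2), the inverse of the Schur complement is a principal block of $R$, so it has positive imaginary part. The determinants multiply, and the branches agree at $M=-iI$.

For (3), the determinant along the segment from $M$ to $M'$ is a nonvanishing polynomial of degree at most $\operatorname{rank}(M-M')$. Each linear factor turns through at most $\pi$. ∎

Fix $K$. For dissipative $A$ of order $dm$, take $\mathbf W$ of order $m$ and define the **free phase**

$$\Theta(A)=\operatorname{Im}\mathbf{Tr}\log\mathbf H,\qquad \mathbf H=A+K\otimes\mathbf W.$$

Its differential is $\operatorname{Im}\mathbf{Tr}(\mathbf H^{-1}d\mathbf H)$. Hence it is unchanged when $A$ and $K$ undergo the same $d\times d$ congruence. Lemma 3(4) also holds in the free model, with the same proof.

We use one published fact about this model. The matrix $M=(\mathrm{id}\otimes\tau)\mathbf H^{-1}$ satisfies

$$M=\big(A-K(\operatorname{Tr}_2M)K\big)^{-1}\tag{3}$$

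[2], and it is the only solution with $\operatorname{Im}M\succ0$ [3].

For a $d\times d$ matrix $\Delta$ with $\operatorname{Im}\Delta\succeq0$, let $\gamma(\Delta)$ denote $\operatorname{Tr}_2M$ with $A$ replaced by $A-\Delta$. This function is holomorphic, and

$$\Theta(A-\Delta)=\theta(A-\Delta-K\gamma K)+\tfrac12\operatorname{Im}\operatorname{tr}(K\gamma)^2.\tag{4}$$

Indeed, both sides have differential $-\operatorname{Im}\operatorname{tr}(\gamma\,d\Delta)$, and both tend to $-\pi dm/2$ along $\Delta=iyI$ as $y\to\infty$.

### 2.2 Regularizing the prediction
*Blur about $s$ eigenvalues in each of the $d$ directions*

A scalar spectral parameter cannot adapt to an arbitrary $A$. We let $A$ determine a matrix-valued one.

**Lemma 4 (Regularization).** Let $A$ be dissipative.

1. If $0<s\le m/2$, there is $\Gamma\succ0$ with $\operatorname{Im}\gamma(i\Gamma)=s\Gamma^{-1}$.
2. If $\Gamma\succ0$ and $\|\Gamma^{-1/2}\Delta\Gamma^{-1/2}-iI\|\le\frac12$, then
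$$\big|\Theta(A-\Delta)+\operatorname{Im}\operatorname{tr}(\Delta\gamma(\Delta))-\Theta(A)\big|\le C\operatorname{tr}\big(\Gamma\operatorname{Im}\gamma(\Delta)\big).$$
3. $-\pi dm\le\Theta(A)\le0$.

*Proof.* (1) Choose $\varepsilon>0$ with $\operatorname{Im}A\preceq-\varepsilon I$. Then $\|\gamma(i\Gamma)\|\le m/\varepsilon$ for every $\Gamma\succeq0$. Write $A-i\Gamma-K\gamma K=H-iY$ with $H,Y$ Hermitian. Here $Y\succeq\varepsilon I$, while $H$ and $Y-\Gamma$ are bounded independently of $\Gamma$. Therefore

$$\operatorname{Im}(H-iY)^{-1}=(Y+HY^{-1}H)^{-1}\succeq(\Gamma+aI)^{-1}$$

for some $a=a(A,K)>0$. So $\operatorname{Im}\gamma(i\Gamma)\succeq m(\Gamma+aI)^{-1}$. The continuous map $\Gamma\mapsto s(\operatorname{Im}\gamma(i\Gamma))^{-1}$ thus preserves $\{0\preceq\Gamma\preceq aI\}$. Brouwer's theorem gives a fixed point, which is positive definite.

(2) Put $\psi(\Delta)=\Theta(A-\Delta)+\operatorname{Im}\operatorname{tr}(\Delta\gamma(\Delta))$ and $\sigma=\operatorname{tr}(\Gamma\operatorname{Im}\gamma(\Delta))$. Let $\Delta_z=i\Gamma+z(\Delta-i\Gamma)$.

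The function $\operatorname{tr}(\Gamma\operatorname{Im}\gamma(\Delta_z))$ is positive and harmonic for $|z|<2$. By Harnack's inequality it is at most $9\sigma$ on $[0,1]$. On that segment, with $\mathbf R=(\mathbf H-\Delta_z)^{-1}$,

$$\Big|\frac{d}{dz}\psi(\Delta_z)\Big|\le|\mathbf{Tr}(\Delta_z\mathbf R(\Delta-i\Gamma)\mathbf R)|\le C\,\mathbf{Tr}(\Gamma\mathbf R\Gamma\mathbf R^*)\le C\sigma,$$

by Lemma 3(4). It remains to compare $\psi(i\Gamma)$ with $\Theta(A)$.

The function $\varphi(z)=\operatorname{tr}(\Gamma\gamma(z\Gamma))$ is bounded on the upper half-plane, has positive imaginary part there, and is asymptotic to $-dm/z$. Hence $\varphi(z)=\int\rho(dy)/(y-z)$ for an atomless positive measure $\rho$ of mass $dm$. Comparing derivatives and limits at infinity gives

$$\Theta(A-z\Gamma)=\int\arg(y-z)\,\rho(dy).$$

Letting $z\to0$ gives $\Theta(A)=-\pi\rho((-\infty,0))$, which proves (3). Finally,

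$$\psi(i\Gamma)-\Theta(A)=\int\Big[\arg(y-i)+\frac y{1+y^2}+\pi\mathbf 1_{y<0}\Big]\rho(dy).$$

The bracket is $O((1+y^2)^{-1})$, so the integral is $O(\operatorname{Im}\varphi(i))=O(\sigma)$. ∎

**Normalization.** Fix $1\le s\le m/2$ and take $\Gamma$ from Lemma 4(1). Put $h_0=\gamma(i\Gamma)$ and $\mu=\operatorname{Im}h_0$.

With $Y=\Gamma+K\mu K$, multiply $A,K,\Gamma$ on both sides by $Y^{-1/2}$. This multiplies $h_0$ on both sides by $Y^{1/2}$ and changes no phase. We may therefore assume $\Gamma+K\mu K=I$. Setting $\omega=\mu^{-1/2}$ and $L=\mu^{1/2}K$, we have

$$\Gamma=s\omega^2,\qquad\|\omega\|\le s^{-1/2},\qquad K=\omega L=L^*\omega,\qquad\|L\|\le1.\tag{5}$$

These matrices now stay fixed while indices are eliminated.

**States.** A state is a pair $(A,h)$, with $A$ dissipative of any order $dm$ and $h$ of order $d$. Its associated quantities are

$$Z=i\Gamma+KhK,\quad R=(A-Z)^{-1},\quad g=\operatorname{Tr}_2R,\quad\delta=g-h,\quad\Delta=Z-KgK,$$

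$$F=\theta(A-Z)+\operatorname{Im}\big[\operatorname{tr}(i\Gamma h)+\tfrac12\operatorname{tr}(Kh)^2\big].$$

The state is **admissible** if $\mu/2\preceq\operatorname{Im}h\preceq\mu$ and $\|\delta\|\le s/2$. By (3), the initial state $(A,h_0)$ has $\delta=0$.

**Lemma 5 (Admissible states).** In an admissible state,

$$\|R\|\le2,\qquad\|R\omega\|_F+\|\omega R\|_F\le C,\qquad|F-\Theta(A)|\le Cs.$$

*Proof.* We have $\operatorname{Im}Z\succeq I/2$. Also $\operatorname{Im}g\preceq2\mu$, because $\mu\succeq sI$. Lemma 3(4) gives the first two bounds.

Next, $\Gamma^{-1/2}\Delta\Gamma^{-1/2}=iI-L\delta L^*/s$ is within $1/2$ of $iI$. In particular $\operatorname{Im}\Delta\succ0$, so uniqueness in (3) gives $g=\gamma(\Delta)$. By Lemma 4(2), $|\psi(\Delta)-\Theta(A)|\le Cs$. By (4) and (5),

$$\psi(\Delta)-F=\operatorname{Im}\big[i\operatorname{tr}(\Gamma\delta)-\tfrac12\operatorname{tr}(K\delta)^2\big]=O(s).\qquad∎$$

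This is why no stability estimate for (3) is needed. An admissible state solves the equation exactly for a slightly different regularizer.

### 2.3 Eliminating one index
*A pivot that barely moves the prediction*

Let $W$ be a standard Wigner matrix of order $m$. For an index $v$, let $w$ be its $v$th column with the diagonal entry halved. Put

$$e=I_d\otimes e_v,\qquad x=I_d\otimes w,\qquad A^+=A+xKe^*+eKx^*.$$

Let $A'$ be the Schur complement of $A^+_{vv}$ in $A^+$, and let $W'$ be $W$ with index $v$ deleted. Lemma 3(2) gives

$$\theta(A+K\otimes W)=\theta(A^+_{vv})+\theta(A'+K\otimes W').\tag{6}$$

The new state is $(A',h')$ with $h'=h-R_{vv}$. Primes denote its associated quantities. We track the vector

$$\mathcal D=\big(\theta(A^+_{vv})+F'-F,\ \ \delta'-\delta\big).$$

**Lemma 6 (Index selection).** Suppose $s$ and $m/s$ exceed a sufficiently large constant. Let $(A,h)$ be admissible, with $\operatorname{Im}h\succeq3\mu/4$. One can choose $v$, without looking at $W$, so that

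$$0\preceq\operatorname{Im}(h-h')\preceq C\mu/m,\qquad\|\mathcal D\|\le C,$$

$$\|\mathbb E\mathcal D\|\le Cs/m,\qquad\mathbb E\|\mathcal D-\mathbb E\mathcal D\|^2\le C/m.$$

In the sub-Gaussian case, each real coordinate $\eta$ of $\mathcal D-\mathbb E\mathcal D$ also satisfies $\mathbb Ee^{\lambda\eta}\le e^{C\lambda^2/m}$ for $|\lambda|\le cs$.

#### Proof of the selection lemma I
*Choose the index*

Let $B$ range over $R$, $R^*$ and the matrices $RE_{ij}R$. Each has $\|B\omega\|_F\le C$. Also $\sum_v\operatorname{tr}(\omega(\operatorname{Im}R_{vv})\omega)\le2d$. By averaging, some $v$ satisfies, for all these $B$,

$$\|e^*B\omega\|_F+\|B\omega e\|_F\le Cm^{-1/2},\qquad 0\preceq\operatorname{Im}R_{vv}\preceq C\mu/m.\tag{7}$$

This proves the first claim and gives $\operatorname{Im}Z'\succeq I/2$.

Write $p=R_{vv}$ and $b=KpK$, so that $Z'=Z-b$. By (5), (7) and Lemma 5,

$$\|p\omega\|,\ \|\omega p\|,\ \|\mu^{1/2}b\|,\ \|b\mu^{1/2}\|,\ \|Rb\|_F,\ \|bR\|_F\ \le\ Cm^{-1/2}.\tag{8}$$

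#### Proof of the selection lemma II
*Make the deterministic update*

Let $Q=(A-Z')^{-1}=R-QbR=R-RbQ$. Then $\|Q\|\le2$ and $\|Q-R\|_F\le Cm^{-1/2}$. Define

$$B^{ij}=Q\big(E_{ij}\otimes(I-e_ve_v^*)\big)Q.$$

The bound $\|B\omega\|_F\le C$ and the first bound in (7) pass to $Q$, $Q^*$ and $QE_{ij}Q$. They then pass to $B^{ij}$, since $\|QeE_{ij}e^*Q\omega\|_F\le Cm^{-1/2}$. Also $\|Qb\|_F\le Cm^{-1/2}$.

Put $g_1=\operatorname{Tr}_2Q$ and $q=Q_{vv}$. From (7) and (8),

$$\begin{aligned}
\theta(A-Z')-\theta(A-Z)&=\operatorname{Im}\operatorname{tr}(gb)+O(1/m),\\
g_1&=g-\operatorname{Tr}_2(QbQ)+O(1/m),\\
q-p=O(1/m),&\qquad (QbQ)_{vv}=O(1/m).
\end{aligned}\tag{9}$$

The first line expands $\operatorname{Tr}\log(I+Rb)$. For the last line, insert $\omega\mu^{1/2}$ before $b$.

Since $\|Q\|_F\le C\sqrt m$, we have $g_1-g=O(1)$, and so $\|g_1-h'\|\le s$. Consequently

$$\Delta_1:=Z'-Kg_1K=\omega\Lambda\omega,\qquad\Lambda=isI-L(g_1-h')L^*,\qquad\|\Lambda\|\le2s.\tag{10}$$

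We shall also need

$$\operatorname{tr}(\Delta_1q)-\operatorname{tr}(\Delta p)=\operatorname{tr}(\Delta_1(q-p))-\operatorname{tr}(Kp)^2+\operatorname{Tr}(QbRb)=O(1/m).\tag{11}$$

#### Proof of the selection lemma III
*Reveal the column*

Let $H^+=A^+-Z'\otimes(I-e_ve_v^*)$. Its phase is $\theta(A^+_{vv})+\theta(A'-Z')$. Its inverse, compressed to the indices other than $v$, is $R'$. We have $H^+=A-Z'+UV$, where

$$U=\omega\begin{bmatrix}x&\sqrt m\,e\end{bmatrix},\qquad
V=\mathcal C\begin{bmatrix}e^*\\x^*/\sqrt m\end{bmatrix},\qquad
\mathcal C=\begin{bmatrix}L&0\\\mu^{1/2}Z'/\sqrt m&L\end{bmatrix}.$$

By (10), $\mu^{1/2}Z'=\Lambda\omega+Lg_1\omega L=O(\sqrt m)$. Thus $\|\mathcal C\|\le C$.

For any $B$ we have $VBU=\mathcal C\,\Xi(B)$, where

$$\Xi(B)=\begin{bmatrix}e^*B\omega x&\sqrt m\,B_{vv}\omega\\x^*B\omega x/\sqrt m&x^*B\omega e\end{bmatrix}.$$

We compare this with

$$\Xi_0(B)=\begin{bmatrix}0&\sqrt m\,B_{vv}\omega\\(\operatorname{Tr}_2B)\omega/\sqrt m&0\end{bmatrix}.$$

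For $B\in\{Q,B^{ij}\}$, the matrix $\Xi_0(B)$ is bounded and $\mathbb E\Xi(B)=\Xi_0(B)+O(1/m)$. The discrepancy comes only from the variance of $w_v$.

Each nonzero entry of $\Xi(B)-\mathbb E\Xi(B)$ is one of two kinds:

- a linear form in $w$ or $\bar w$, with coefficient norm $O(m^{-1/2})$;
- a centered quadratic form in $w$, with Frobenius norm $O(m^{-1/2})$ and operator norm $O((ms)^{-1/2})$.

Let $\xi$ be the sum of $\|\Xi(B)-\mathbb E\Xi(B)\|$ over these $B$. Independence and the fourth moment bound give

$$\mathbb E\xi^2\le C/m.\tag{12}$$

For sub-Gaussian entries, the Hanson–Wright inequality [4] bounds the tail at $u$ of a centered quadratic form with matrix $M$ by $C\exp(-c\min(u^2/\|M\|_F^2,\,u/\|M\|))$. Together with the sub-Gaussian tail of a linear form, it gives

$$\mathbb P(\sqrt m\,\xi>y)\le C\exp\big(-c\min(y^2,\sqrt s\,y)\big).\tag{13}$$

#### Proof of the selection lemma IV
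*The drift cancels*

A Schur complement calculation gives, for every $B$,

$$\det(I+\mathcal C\Xi_0(B))=\det\big(I+(Z'-K(\operatorname{Tr}_2B)K)B_{vv}\big).\tag{14}$$

At $B=Q$, the upper left block is $I$ and its Schur complement is $I+\Lambda\omega q\omega=I+O(\sqrt{s/m})$. So $I+\mathcal C\Xi_0(Q)$ has a bounded inverse, and the principal logarithm of its determinant is

$$\operatorname{tr}(\Delta_1q)+O(s/m).\tag{15}$$

Suppose first that $\xi$ is below a small constant.

*The phase.* We claim that

$$\theta(H^+)-\theta(A-Z')=\operatorname{Im}\operatorname{Log}\det(I+\mathcal C\Xi(Q)),\tag{16}$$

with the principal branch. To check the branch, follow the dissipative path

$$A-Z'+\sqrt u\,(xKe^*+eKx^*)+u\,eZ'e^*,\qquad0\le u\le1.$$

Its determinant, divided by that at $u=0$, is $\det(I+\mathcal C_u\Xi(Q))$. Here $\mathcal C_u$ is $\mathcal C$ with $L$ scaled by $\sqrt u$ and $Z'$ by $u$. With $\Xi_0$ in place of $\Xi$, this ratio equals $\det(I+u\Lambda\omega q\omega)$. The true ratio therefore stays within $1/2$ of $1$, which proves (16).

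Replacing $h$ by $h'$ changes the polynomial part of $F$ by $-\operatorname{Im}\operatorname{tr}(Zp)+O(1/m)$. Using (9) and $\operatorname{tr}(gb)=\operatorname{tr}(KgKp)$, the first coordinate of $\mathcal D$ is

$$\theta(H^+)-\theta(A-Z')-\operatorname{Im}\operatorname{tr}(\Delta p)+O(1/m),\tag{17}$$

with a deterministic error term. By (11), (15) and (16), its value at $\Xi=\Xi_0$ is $O(s/m)$.

*The residual.* Woodbury's formula gives

$$(g')_{ji}=(g_1-q)_{ji}-\operatorname{tr}\big[(I+\mathcal C\Xi(Q))^{-1}\mathcal C\Xi(B)\big],\qquad B=B^{ij}.\tag{18}$$

Differentiate the logarithm of (14) at $Q$ in the direction $B$. At $\Xi=\Xi_0$, the trace in (18) then equals

$$\operatorname{tr}\big[(I+\Delta_1q)^{-1}\big(\Delta_1B_{vv}-K(\operatorname{Tr}_2B)Kq\big)\big].\tag{19}$$

Since $B$ has a factor $Q$ on each side, $\omega B_{vv}\omega=O(1/m)$ and $K(\operatorname{Tr}_2B)K=O(1)$. Moreover $(I+\Delta_1q)^{-1}\Delta_1=\omega\Lambda_1\omega$, where $\Lambda_1=(I+\Lambda\omega q\omega)^{-1}\Lambda=O(s)$.

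The first term of (19) is therefore $O(s/m)$. For the second, use

$$q(I+\Delta_1q)^{-1}=q-q\omega\Lambda_1\omega q=p+O(s/m).$$

Thus (19) equals

$$-\operatorname{Tr}(Bb)+O(s/m)=-(\operatorname{Tr}_2(QbQ))_{ji}+O(s/m).$$

This cancels the correction to $g_1$ in (9). So $\delta'-\delta=g'-g+p$ is also $O(s/m)$ at $\Xi=\Xi_0$.

#### Proof of the selection lemma V
*Take expectations*

As functions of the matrices $\Xi$, the expressions (16) and (18) have bounded first and second derivatives on a ball of constant radius about $\Xi_0$. Expanding about $\mathbb E\Xi$ gives, for small $\xi$,

$$\mathcal D=\mathcal D_0+\ell(\Xi-\mathbb E\Xi)+O(\xi^2).\tag{20}$$

Here $\mathcal D_0=O(s/m)$ is deterministic, and $\ell$ is a deterministic real-linear map of bounded norm.

Whatever the value of $\xi$, we have $\|\mathcal D\|\le C$. For the first coordinate, use (17), Lemma 3(3) and $\|\Delta\|,\|p\|\le2$. For the second, $R'$ differs from a compression of $Q$ by a matrix of rank at most $2d$ and norm at most $4$, while $g_1-g$, $p$ and $q$ are bounded.

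Hence (20) also holds when $\xi$ is not small, and $\|\mathcal D-\mathcal D_0\|\le C\xi$ always. The mean and variance bounds follow from (12).

In the sub-Gaussian case, the centered variable $\sqrt m\,\eta$ has tails of the form (13). Its moment generating function is therefore at most $e^{Cu^2}$ for $|u|\le c\sqrt s$. Take $u=\lambda/\sqrt m$ and recall that $m\ge s$. ∎

### 2.4 Eliminating all the indices
*Restart whenever the prediction begins to drift*

**Lemma 7 (One stage).** Let $A$ be dissipative of order $dm$, with $s$ and $m/s$ sufficiently large. There is an adaptive elimination of at least one index, with total pivot phase $\vartheta$ and final Schur complement $A_{\rm end}$, such that always

$$|\vartheta+\Theta(A_{\rm end})-\Theta(A)|\le Cs.$$

It removes $\lfloor c_0m\rfloor$ indices, for a constant $c_0>0$, except with probability $\varepsilon_s\le Ce^{-cs}$. In the sub-Gaussian case, $\varepsilon_s\le Ce^{-cs^2}$.

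*Proof.* Normalize as in Section 2.2 and apply Lemma 6 repeatedly from $(A,h_0)$. Each choice depends only on revealed entries, so the remaining entries keep their original independent laws.

Stop after $\lfloor c_0m\rfloor$ steps, or earlier if either component of the accumulated sum of the vectors $\mathcal D$ exceeds $s/4$ in norm.

For small $c_0$, Lemma 6 keeps $3\mu/4\preceq\operatorname{Im}h\preceq\mu$ throughout. The overshoot at stopping is at most $C\le s/4$, so even the last state is admissible. Lemma 5, applied to the first and last states, proves the deterministic bound.

The conditional means sum to at most $Cc_0s\le s/8$ in norm. An early stop thus requires some real coordinate of the martingale part to reach $cs$. Its increments and its total conditional variance are bounded by constants.

Freedman's inequality [5] bounds the probability that a martingale with increments at most $a$ and total conditional variance at most $V$ ever reaches $u$ by $\exp(-u^2/(2V+2au))$. This gives $Ce^{-cs}$.

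In the sub-Gaussian case, use the exponential supermartingale supplied by Lemma 6. With $\lambda$ a small multiple of $s$, it gives $Ce^{-c\lambda s+C\lambda^2}\le Ce^{-c's^2}$. Finally, undo the normalization. ∎

**Proof of Theorem 2.** First let $A$ be dissipative. Run stages with a common value of $s$ until only $O(s)$ indices remain. The regularizers can be chosen measurably, since they are fixed points of a jointly continuous map. On the remaining block, both phases are $O(s)$.

At most $J=\lceil C\log n\rceil$ stages can remove their full quota. If there are more than $2J$ stages, at least $J$ of the first $2J$ must fall short. This has probability at most $(4\varepsilon_s)^J$. Otherwise, (6) and Lemma 7 give

$$|\theta(A+K\otimes W)-\Theta(A)|\le Cs\log n.$$

Taking $s=t/(C\log n)$ yields both tails in (2), uniformly in $A$.

For Hermitian $A$, apply this to $A-i\varepsilon I$ and let $\varepsilon\downarrow0$. The two phases tend to $-\pi$ times the corresponding values of $\nu$. Fatou's lemma preserves the tail bound. ∎

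**Proof of Theorem 1.** Place the random matrices as disjoint blocks of one Wigner matrix $W$ of order $O(n)$, filling the unused positions with independent signs. Their free models are the corresponding blocks of $\mathbf W$.

Fix $E$. Then $(P-E)\oplus I$ is a sum of boundedly many terms $u+u^*$. Each $u=y_1\cdots y_r$ has bounded length, and each $y_i$ is either $W$ or deterministic.

We use the standard self-adjoint linearization [6]. For each $u$, let $T$ be the block upper bidiagonal matrix with identity diagonal and superdiagonal $-y_1,\dots,-y_r$. The upper right block of $T^{-1}$ is $u$. Put

$$M_u=-\begin{bmatrix}0&T^*\\T&0\end{bmatrix}.$$

Let $U_u$ be the block column with identity blocks in its first and last positions and zeros elsewhere. Then $-U_u^*M_u^{-1}U_u=u+u^*$. Stack the $U_u$ into $U$. The matrix

$$\begin{bmatrix}0&U^*\\U&\bigoplus_uM_u\end{bmatrix}$$

has the form $A+K\otimes W$, with $d$ bounded in terms of $D$. It is congruent to the direct sum of $(P-E)\oplus I$ and a fixed matrix, because each $M_u$ is congruent to $-\left[\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right]$.

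The same congruences hold in the free model, where they also preserve $\nu$. Indeed, an invertible operator preserves trace dimensions of subspaces, and a subspace on which the form is negative meets the nonnegative spectral subspace trivially. The same argument applies to positive subspaces.

Theorem 2 therefore bounds $|\nu(P-E)-\nu(\mathbf P-E)|$ for each $E$. By Fatou's lemma it also bounds the one-sided limits in $E$.

Both functions are monotone. Cut the line at the $O(n)$ points where the deterministic one crosses an integer, and apply the bound to the one-sided limits at these points. This controls the supremum, at the cost of an additive constant and a factor $O(n)$ in probability. Both are absorbed when $t\ge C\log n$. ∎

### 2.5 Remarks and discussion
*Comparison to known results*

- **Sharpness.** For the Gaussian unitary ensemble, the largest counting error has order $\log n$ [7]. For Wigner entries with tail exponent $2<\alpha<4$, linear statistics fluctuate on the scale $n^{1-\alpha/4}$ [8]. So no moment below the fourth suffices.
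- **One Wigner matrix.** Rigidity up to small losses is due to Erdős, Yau and Yin [9]. The optimal order, under much stronger tail assumptions, is due to Bourgade, Lopatto and Zeitouni [10]. Local laws under four moments appear in [11]. For linear deformations and covariance matrices, see [12, 13].
- **Polynomials.** Anderson treated the anticommutator [14]. The closest earlier work is by Erdős, Krüger and Nemish [15], who obtain local laws with $n^\varepsilon$ losses under boundedness and stability conditions on the Dyson equation. For eigenvalue counts, Theorem 1 removes those conditions and that loss, and admits arbitrary deterministic matrices. Their work also controls eigenvectors, which ours does not.
- **Bounds without regularity.** Rank inequalities give fluctuations of order $\sqrt n$ about the mean, up to logarithms [16, 17]. They do not locate the mean.
- **Borrowed ideas.** Martingale decompositions of log-determinants go back to Girko. Replacing unrevealed randomness by a deterministic term underlies the random characteristics of von Soosten and Warzel [18] and the martingale of Cheng and Montanari [19]. The additions here are the matrix regularizer of Lemma 4, the adaptive pivot of Lemma 6, and the restarts.

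## 3. Consequences for Kernel Approximation

For an $n\times k$ test matrix $\Omega$, the sketched Nyström error is

$$S(\Omega)=G-G\Omega(\Omega^TG\Omega)^+\Omega^TG.$$

We list eigenvalues in decreasing order and extend the list by zeros.

**Theorem 8 (Sketches and landmarks).** Let $n\ge2$ and $1\le k\le n$. The constant $C$ below depends only on $\kappa$.

1. Let $G$ be any SPSD matrix of order $n$. Let $\Omega,\Omega'$ be real standard $n\times k$ matrices, each with all entries independent, possibly with different laws. With probability at least $1-n^{-10}$,
$$\lambda_{j+r}(S(\Omega))\le\lambda_j(S(\Omega'))\quad\text{for all }j,\qquad r=\lceil C\log n\rceil.$$
2. Let $G=X^T\Sigma X$, where $\Sigma$ is any SPSD matrix of order $p$, and $X$ is a real sub-Gaussian standard $p\times n$ matrix with all entries independent. With probability at least $1-(n+p)^{-k}$, all multi-indices $I,J$ of size $k$ satisfy
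$$\lambda_{j+r}(S_I)\le\lambda_j(S_J)\quad\text{for all }j,\qquad r=\lceil C\sqrt k\,\log(n+p)\rceil.$$

*Proof.* In part (2), both terms on the right of (1) are eigenvalue counts of polynomials with bounded $D$. Their free counterparts do not depend on $I$, since the free model is invariant under column permutations. Their difference is a nonincreasing function $\phi(y)$.

Apply Theorem 1 with $t=C\sqrt k\log(n+p)$. The monotone grid argument in its proof makes the bound uniform in $y>0$. A union bound over at most $n^k$ multi-indices then shows that every residual counting function is within $O(t)$ of $\phi$. Any two of them therefore differ by at most $r$, which is the stated inequality.

For part (1), apply (1) to the Gram matrix $[\Omega\ \ I]^TG[\Omega\ \ I]$, with its first $k$ indices selected. The Schur complement is $S(\Omega)$. The free prediction does not depend on the entry laws, so the same argument applies with $t=C\log n$. ∎

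Part (2) limits what landmark selection can gain on such data. On its event, if $\operatorname{rank}G\ge k$, then every $I$ satisfies

$$\sum_{j>r}\lambda_j(S_I)\le\min_{|J|=k}\operatorname{tr}S_J\le(k+1)\frac{e_{k+1}(G)}{e_k(G)}.$$

Here $e_k(G)$ is the sum of the principal $k$-minors, and the last expression is the expected trace error of determinantal sampling [1]. Apart from its $r$ leading residual eigenvalues, the worst multi-index is as good as the best.

Theorem 8 does not control those leading eigenvalues, so it gives no spectral-norm comparison. Part (2) concerns linear kernels of independent features and does not cover general nonlinear kernels.

## Summary

- For polynomials in standard random matrices and arbitrary deterministic ones, free probability predicts every eigenvalue count to within $O(\log n)$. Four moments suffice.
- The proof eliminates one adaptively chosen index at a time and needs no stability assumption on the Dyson equation.
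- The entry law of a Nyström sketch moves its error spectrum by $O(\log n)$ indices. For linear kernels of independent sub-Gaussian features, the choice of landmarks moves it by $O(\sqrt k\log(n+p))$ indices.
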